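# Price Paths and Price Complexity in Ascending Vickrey Auctions for Substitutes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many ascending price paths a Vickrey auction needs when $n$ agents have integer gross substitutes valuations over $m$ items, with item values at most $H$. Prices may be personalized and nonlinear, but they must be nonnegative and leave the empty bundle free. Earlier ascending auctions based on demand reports use either a path for each marginal economy or prices of exponential size. We construct an auction that uses $3\lceil\log_2 m\rceil+4$ paths per agent for every $n$, quotes prices of polynomial size, and ends in $O(mH)$ rounds. With $q$ paths per agent, prices of size $2^{O(m/2^{q/4})}$ times a polynomial suffice. Conversely, there is a constant $C$ such that, when $n,m,H\ge C^q$, every auction with $q$ paths per agent needs prices of pseudo-dimension at least $2^{m/C^q}/m^4$. This holds even with randomization, unlimited rounds and complete demand reports. When $n$ and $H$ are polynomially related to $m$, it follows that $\Theta(\log m)$ paths are necessary and sufficient for polynomial-size prices.

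## 1 Introduction

The English auction reaches the Vickrey outcome by raising one price and asking who still wants the item. A long line of research seeks an equally simple route to the Vickrey-Clarke-Groves (VCG) outcome for several items. Gross substitutes valuations are the natural domain, because there one ascending path of item prices finds an efficient allocation (Kelso and Crawford, 1982; Gul and Stacchetti, 2000). The obstacle is the payments. They depend on the $n$ marginal economies, each of which omits one agent, and Gul and Stacchetti show that one such path cannot reveal them.

Three responses are known. Ausubel (2006) keeps item prices and runs $n+1$ paths, one for each economy. Ausubel and Milgrom (2002), de Vries et al. (2007) and Mishra and Parkes (2007) keep one ascending path and price every bundle separately. Lahaie and Lubin (2025) merge the item prices of all economies into one compact *lower envelope* price for each agent, and leave open whether this preserves ascending prices. These designs raise a common question: how few ascending paths can a Vickrey auction use if its prices must be compact?

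We show that the answer is logarithmic, and we describe the tradeoff behind it. Consider integer gross substitutes valuations with item values at most $H$, and nonnegative prices that leave the empty bundle free. Let $d^*(q)$ be the least price dimension (Section 2.3) of an ascending Vickrey auction with $q$ paths per agent. For an absolute constant $C$,

$$
\frac{2^{m/C^q}}{m^4}\;\le\; d^*(q)\;\le\; \mathrm{poly}(n,m,\log H)\cdot 2^{Cm/2^{q/4}}. \tag{1}
$$

The upper bound always holds, and the lower bound holds when $n,m,H\ge C^q$. On both sides, each added path divides the exponent by a constant. If $n$ and $H$ are polynomially related to $m$, prices become polynomial at $\Theta(\log m)$ paths. This is exponentially fewer than in Ausubel's auction, yet no constant number of paths will do.

Our auction assigns paths to bundle sizes instead of economies. The seller tracks falling reference prices for all economies, and quotes their lower envelope less a rebate. The rebate must shrink fast enough for the quotes to rise, and be small enough for the relevant bundles to be demanded. A rebate that is quadratic in the remaining time does both, for bundle sizes within a factor of two.

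The lower bound rests on the fact that an ascending path gets used up. To learn about a bundle of low value, the seller must drive the agent's utility down. After that, compact prices can no longer explore much more valuable bundles. We build marginal economies that force the seller to learn in order of increasing value, and arrange them so that some agent loses a path at a constant fraction of the stages.

*Incentives.* We study what the seller can learn under sincere bidding. As usual, sincere bidding is an ex post equilibrium of a Vickrey auction if each agent's bids must be consistent with some valuation in the domain. Conversely, over all real gross substitutes valuations, an efficient ex post incentive compatible auction that charges nothing to an agent with zero values must charge VCG payments (Holmström, 1979). The lower bound therefore covers all such ascending auctions.

*Related Work.* Our model follows Blumrosen and Nisan (2005, 2010), who compare price formats and numbers of trajectories. They show that, for general valuations, ascending item prices and ascending anonymous prices cannot ensure efficiency. Simple ascending Vickrey auctions exist for narrower domains (Demange et al., 1986; Ausubel, 2004; Davis et al., 2026), or when agents also report marginal values (Baranov, 2018). For substitutes, the VCG outcome needs only polynomial communication (Nisan and Segal, 2006), so our lower bound is due to the ascending format. Dobzinski et al. (2022) and Qiu (2026) find exponential costs for a different requirement, dominant strategies.

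Our auction borrows the envelope from Lahaie and Lubin, and the reference prices from Ausubel (2006) and Murota et al. (2016). The lower bound borrows from Balcan and Harvey (2011) the idea of a matroid with many low-rank sets that can be switched on independently. Its staged structure is a form of pointer chasing (Nisan and Wigderson, 1993), although it bounds paths and places no limit on rounds.

*Outline.* Section 2 gives the model, Section 3 the auction and Section 4 the lower bound. Section 5 derives (1) and its consequences, and Section 6 closes with open questions.

## 2 The Model

A seller offers a set $M$ of $m$ indivisible items to a set $N$ of $n$ agents. Agent $i$ has a monotone valuation $v_i:2^M\to\mathbb Z_+$ with $v_i(\emptyset)=0$. At bundle prices $\rho$, its *utility* is $\pi_i(\rho)=\max_S\,[v_i(S)-\rho(S)]$, and its *demand set* $D_i(\rho)$ is the set of maximizers. A vector $p\in\mathbb R^M$ defines item prices $p(S)=\sum_{e\in S}p_e$. We write $x^+=\max\{x,0\}$ and take logarithms in base 2.

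Let $N^{-j}=N\setminus\{j\}$ for $j\in N$, let $N^{-0}=N$, and let $N_0=N\cup\{0\}$. Write $V(N^{-j})$ for the optimal welfare of economy $N^{-j}$. A *VCG outcome* is an efficient allocation $(S_1,\dots,S_n)$ together with the payments

$$
V(N^{-j})-\sum_{i\ne j}v_i(S_i),\qquad j\in N. \tag{2}
$$

### 2.1 Gross Substitutes

A valuation is *gross substitutes* if, for all item prices $p\le p'$ and all $S\in D_i(p)$, some bundle in $D_i(p')$ contains every item of $S$ whose price is unchanged. Let $\mathrm{GS}(H)$ be the class of such valuations in which each single item is worth at most $H$. The seller knows $H$. We use two standard facts.

**Fact A** (Reijnierse et al., 2002; Murota, 2003). A valuation $v$ is gross substitutes if and only if it is submodular and satisfies the *triple condition*: for every $S$ and distinct $a,b,c\notin S$, the maximum of

$$
v(S+a+b)+v(S+c),\quad v(S+a+c)+v(S+b),\quad v(S+b+c)+v(S+a)
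$$

is attained at least twice. The triple condition holds for every *laminar concave* function. This is a sum of concave functions of $|S\cap X|$, over sets $X$ that are pairwise nested or disjoint.

**Fact B** (Murota, 2003; Ausubel, 2006; Murota et al., 2016). Let the valuations be integer gross substitutes, and put $L^{-j}(p)=p(M)+\sum_{i\in N^{-j}}\pi_i(p)$. The minimum of $L^{-j}$ over $\mathbb Z_+^M$ is $V(N^{-j})$. For integer vectors $p,p'$, integers $a\ge0$ and $X\subseteq M$,

$$
L^{-j}(p)+L^{-j}(p')\ge L^{-j}\big((p-a\mathbf 1)\vee p'\big)+L^{-j}\big(p\wedge(p'+a\mathbf 1)\big), \tag{3}
$$

$$
\pi_i(p-\mathbf 1_X)=\pi_i(p)+\max_{S\in D_i(p)}|S\cap X|. \tag{4}
$$

### 2.2 Ascending Auctions

**Definition.** A *$q$-path ascending auction* keeps $q$ price paths for each agent. At each step the seller picks one agent $i$ and one of its paths, and quotes prices $\rho:2^M\to\mathbb R_+$ with $\rho(\emptyset)=0$. The quote must be pointwise at least the previous quote on that path. The agent reports $D_i(\rho)$. After finitely many steps the seller announces an allocation and payments. All of the seller's choices may depend on the full history. The auction is a *Vickrey auction* if it announces a VCG outcome on every profile in $\mathrm{GS}(H)^n$.

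A *round* is a batch of steps with at most one quote per path. Paths may also be run one after another, so an auction with $q-1$ restarts is a $q$-path auction. The final prices need not clear any economy.

The normalization says that an agent can decline for free and is never paid to take items. Without it, any sequence of quotes could be made ascending by adding constants, with no effect on demand.

### 2.3 Price Structure

Let $\mathcal P$ be the family of all quotes that an auction can make. Its *dimension* is the pseudo-dimension of $\mathcal P$, taken to be at least 1. This is the largest $d$ for which there are bundles $S_1,\dots,S_d$ and numbers $z_1,\dots,z_d$ such that the tests $\rho(S_t)\le z_t$ produce all $2^d$ patterns as $\rho$ ranges over $\mathcal P$. By the Sauer-Shelah lemma, if each bundle is given at most one threshold, the number of patterns is at most

$$
(2^m+1)^d\le 2^{(m+1)d}. \tag{5}
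$$

Quotes encoded by $\beta$ bits have dimension at most $\beta$. The measure also handles real coefficients. Affine prices have dimension at most $m+1$, so by (5) lower envelopes of $k$ affine prices have dimension at most $k(m+1)^2$.

## 3 An Auction with Logarithmically Many Paths

Fix an integer $\ell$ with $0\le\ell\le\lceil\log m\rceil$, and put $K=2^\ell$ and $b=\lceil m/K\rceil$. Call a bundle *small* if it has at most $b$ items. The main case is $\ell=\lceil\log m\rceil$, where $b=1$. Each agent has one *survey path*, one *main path* and $3\ell+2$ *sweep paths*.

### 3.1 Reference Prices

A clock $w$ counts down from $H$ to $0$. For each economy $j\in N_0$, define

$$
p^{-j}_H=H\mathbf 1,\qquad p^{-j}_{w-1}=p^{-j}_w-\mathbf 1_X,\quad\text{where $X\subseteq M$ minimizes } L^{-j}(p^{-j}_w-\mathbf 1_X). \tag{6}
$$

The next lemma is a form of the known analysis of steepest descent (Murota et al., 2016). Its short proof is in the appendix.

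**Lemma 1.** *The vector $p_w^{-j}$ minimizes $L^{-j}$ over integer vectors $p\ge w\mathbf 1$. In particular, $L^{-j}(p_0^{-j})=V(N^{-j})$.*

We have $\pi_i(H\mathbf 1)=0$. By (4), the seller can carry out (6) and track every $\pi_i(p_w^{-j})$ with $j\neq i$, provided it learns the sets $D_i(p_w^{-j})$. It remains to learn these sets from ascending quotes.

### 3.2 Quoted Prices

**Survey path.** This path uses the bundle price rule of Mishra and Parkes (2007) on a short menu, consisting of $M$ and the small bundles. Every other bundle carries the price of $M$. Start at zero prices. While $\emptyset$ is not demanded, raise the price of each demanded menu bundle by 1.

By induction, when the agent's utility is $\pi$, each menu bundle $S$ costs $(v_i(S)-\pi)^+$, and $\pi$ falls by 1 per round. So after at most $mH+1$ rounds, the seller knows $v_i$ on the menu. It can then compute

$$
\hat v_i(S)=\max\{v_i(T):T\subseteq S,\ |T|\le b\},\qquad \bar u_i(S)=\min\{v_i(M),\,K\hat v_i(S)\}.
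$$

Every bundle is a union of at most $K$ small bundles, so subadditivity gives $\hat v_i\le v_i\le\bar u_i$.

**Main path.** At clock value $w$, form the capped lower envelope

$$
u_{i,w}(S)=\min\Big\{\bar u_i(S),\ \min_{j\in N_0\setminus\{i\}}\big[p_w^{-j}(S)+\pi_i(p_w^{-j})\big]\Big\}.
$$

Then $u_{i,w}\ge v_i$, with equality on each $D_i(p_w^{-j})$. The main path quotes

$$
\rho(S)=\big(u_{i,w}(S)-mw\big)^+. \tag{7}
$$

**Sweep paths.** There is a *sweep* for each $c=2^a$ with $a\in\mathbb Z$. It runs on sweep path number $a \bmod (3\ell+2)$, and it is *active* when $m/(2K)\le cw\le m$. While active, it quotes

$$
\rho(S)=\big(u^c_{i,w}(S)-cw^2\big)^+,\qquad
u^c_{i,w}(S)=\begin{cases}
v_i(M)&\text{if }\hat v_i(S)>m^2/c,\\
\bar u_i(S)&\text{if }\hat v_i(S)\le m^2/c\text{ and }|S|>2cw,\\
u_{i,w}(S)&\text{otherwise.}
\end{cases} \tag{8}
$$

We call $mw$ and $cw^2$ the *rebates*. The second case of (8) sets aside bundles whose envelope price may fall faster than the rebate. The first case sets aside bundles that an earlier sweep may have overpriced.

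**Lemma 2.** *All quotes are nonnegative and vanish on $\emptyset$. At most one sweep is active on a path at any time, and every path is ascending.*

*Proof.* The first claim is immediate, and the survey path ascends by construction. When the clock drops from $w$ to $w-1$, each reference price falls by 0 or 1, and the utilities at the reference prices do not fall. Hence

$$
u_{i,w-1}(S)\ge u_{i,w}(S)-|S|. \tag{9}
$$

The rebate in (7) falls by $m\ge|S|$, so the main path ascends.

Suppose sweep $c$ is active at both $w$ and $w-1$. Its rebate falls by $c(2w-1)$. If $S$ is in one of the first two cases of (8) at $w-1$, then $u^c_{i,w-1}(S)\ge u^c_{i,w}(S)$. Otherwise $S$ is in the third case at both times, and by (9) the decrease is at most $|S|\le 2c(w-1)$. So quotes ascend within a sweep.

Finally, let $c<c'$ share a path, so that $c'\ge4K^3c$. Let $c$ be active at $w$ and $c'$ at $w'$. Then $w'\le m/c'<m/(2Kc)\le w$, so sweep $c'$ starts after sweep $c$ ends. Moreover,

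$$
cw^2\ \ge\ \frac{m^2}{4K^2c}\ \ge\ \frac{Km^2}{c'}\ \ge\ c'w'^2 .
$$

If $\hat v_i(S)\le m^2/c'$, then $u^c_{i,w}(S)\le\bar u_i(S)\le Km^2/c'\le cw^2$, so the earlier price of $S$ is zero. Otherwise its later price is $(v_i(M)-c'w'^2)^+$, while its earlier price is at most $(v_i(M)-cw^2)^+$. In both cases the price does not fall. ∎

**Lemma 3.** *The survey, the utilities $\pi_i(p_w^{-j})$, and agent $i$'s replies at clock value $w$ determine $D_i(p_w^{-j})$ for every $j\ne i$.*

*Proof.* Each quote in (7) and (8) has the form $\rho=(u-\gamma)^+$, where $u\ge v_i$ and $u(M)=v_i(M)$. The seller ignores the reply if $\gamma>v_i(M)$. Otherwise no bundle yields utility above $\gamma$, and $M$ yields exactly $\gamma$. The seller therefore learns the value $\rho(S)+\gamma$ of every demanded bundle $S$. Every $S$ with $u(S)=v_i(S)\ge\gamma$ is among them.

Let $S\in D_i(p_w^{-j})$. Then $u_{i,w}(S)=v_i(S)\ge p_w^{-j}(S)\ge w|S|$. If $S$ is small, the survey gave its value. If $v_i(S)\ge mw$, the main path gives its value.

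In the remaining case, $w\ge1$ and $m/K<|S|\le m$. Choose the sweep $c$ with $cw\le|S|<2cw$. It is active, and $\hat v_i(S)\le v_i(S)<mw\le m^2/c$. So $S$ is in the third case of (8), and

$$
u^c_{i,w}(S)=v_i(S)\ge w|S|\ge cw^2 .
$$

This sweep therefore gives the value of $S$.

The seller thus knows the values of a family of bundles that contains $D_i(p_w^{-j})$. It selects those with $v_i(S)-p_w^{-j}(S)=\pi_i(p_w^{-j})$. ∎

### 3.3 The Auction

> **Algorithm 1.**
> 1. Run the survey for every agent. Set $p_H^{-j}=H\mathbf 1$ and $\pi_i(p_H^{-j})=0$.
> 2. For $w=H,H-1,\dots,0$:
>    - Quote (7), and (8) for each active sweep, to every agent.
>    - Recover the sets $D_i(p_w^{-j})$ by Lemma 3.
>    - If $w>0$, update the reference prices and utilities by (6) and (4).
> 3. Choose disjoint bundles $S_i\in D_i(p_0^{-0})$ that cover every item with a positive price. Charge agent $j$ the amount $L^{-j}(p_0^{-j})-\sum_{i\ne j}v_i(S_i)$.

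**Theorem 4.** *For every $n$, Algorithm 1 is a deterministic $(3\ell+4)$-path ascending Vickrey auction for $\mathrm{GS}(H)$. It takes $O(mH)$ rounds. Each quote is described by*

$$
O\big(nm+m\,2^{(\ell+2)m/2^\ell}\big)
$$

*integers of $O(\log(2mH))$ bits. For $\ell=\lceil\log m\rceil$, $O(nm)$ such integers suffice.*

*Proof.* The paths ascend by Lemma 2, and step 2 can be carried out by Lemma 3. The welfare of any allocation is at most $L^{-0}(p_0^{-0})$, with equality exactly when it meets the conditions of step 3. By Lemma 1, these are exactly the efficient allocations, and the charges equal (2). The values $v_i(S_i)$ are known from the proof of Lemma 3.

The survey takes at most $mH+1$ rounds and step 2 takes $H+1$. A quote is specified by one number per menu bundle, at most $n(m+1)$ envelope coefficients, and $w$ and $\log c$. The number of small bundles is $m+1$ when $b=1$. In general it is at most $(em/b)^b\le(4K)^{m/K+1}\le 8m\,2^{(\ell+2)m/K}$. ∎

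## 4 The Lower Bound

**Theorem 5.** *Let $q\ge1$, $h=5q+2$ and $B=10^5$. Assume $n\ge2B^h$, $m\ge B^{3h}$ and $H\ge2^{h+1}$, and put $\kappa=\lfloor m/B^{3h}\rfloor$. Suppose a possibly randomized $q$-path ascending auction announces VCG payments with probability at least $1/2$ on every profile in $\mathrm{GS}(H)^n$. Then its dimension exceeds $2^\kappa/m^4$.*

We use random profiles whose efficient allocation is known in advance. Removing a winner releases a block of items to a chain of $h$ groups of agents. The items that one group takes determine the bundles left for the next. The winner's payment depends on what the last group's bundles are worth.

### 4.1 Hard Instances

**Agents.** For each word $j\in\{1,\dots,B\}^h$ there is a *block* $M_j$ of items, an *incumbent* and a *challenger*. Incumbent $j$ is additive, with value $2^{h+1}$ for each item of $M_j$ and zero for other items. Any further agents have zero valuations.

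The *stage* of challenger $i$ in block $j\ne i$ is the first position at which the words $i$ and $j$ differ. Let $G_s(j)$ be the set of challengers with stage $s$ in block $j$. It has $g_s=(B-1)B^{h-s}$ members. For $1\le s\le h$, put

$$
k_s=1000^{s-1}\kappa g_2,\qquad r_s=101k_s,\qquad \sigma_s=2^{h-s},\qquad\theta_s=\sigma_sk_s .
$$

Per-item values $\sigma_s$ halve from one stage to the next, while total values grow: $\theta_{s+1}=500\,\theta_s$.

**Locations.** Let $Y_1=\{0\}$. For $s<h$, let $Y_{s+1}\subseteq\{0,1\}^{\kappa g_s}$ be a code with $2^{\kappa g_s/2}$ words, any two of which differ in at least a tenth of the coordinates. Such a code exists by the Gilbert-Varshamov bound. We call the elements of $Y_s$ *locations*.

**Items.** Fix a block $j$ and a stage $s<h$. Each member of $G_s(j)$ owns $\kappa$ of the coordinates of $Y_{s+1}$. For each coordinate and each member of $G_{s+1}(j)$, create $(1000B)^{s-1}$ *wires* from the coordinate's owner to that member. A wire is a pair of items labeled 0 and 1. Each member of $G_s(j)$ then has $k_s$ outgoing wires, and each member of $G_{s+1}(j)$ has $Bk_s=100k_{s+1}$ incoming wires.

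In addition, each member of $G_1(j)$ has $100k_1$ private items, and each member of $G_h(j)$ has $2k_h$ private items. The block has $100k_1g_1+\sum_s2k_sg_s\le103k_1g_1\le\kappa B^{2h}$ items, so all blocks fit in $M$. Leftover items are worthless.

Now fix a challenger $i$, which we omit from most of the notation. For a block $j$ in which it has stage $s$, define the following sets.

- $O_j$ consists of the $2k_s$ items on its outgoing wires, or its private items if $s=h$.
- $A_{j,y}$, for $y\in Y_s$, contains one item from each incoming wire: the one whose label is the bit of $y$ at that wire's coordinate. If $s=1$, it consists of the private items.
- $F_{j,y}=A_{j,y}\cup O_j$.

Then $|A_{j,y}|=100k_s$ and $|F_{j,y}|=102k_s$. The distance of the code gives

$$
|F_{j,y}\cap F_{j,y'}|\le92k_s\qquad(y\ne y'). \tag{10}
$$

Let $U_s$ consist of the challenger's private items and the items on its wires, over all blocks in which its stage is at least $s$. Thus $U_1\supseteq\dots\supseteq U_h$. For a set $E\subseteq U_s$ inside a block of stage $s$, define

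$$
\delta(S,E)=\max\{\,r_s-|S\cap E|,\ |(S\cap U_s)\setminus E|\,\}\ \ge 0 .
$$

**Valuations.** Let $P_1=Y_1$. For $s\ge2$, let $P_s$ be a uniformly random half of $Y_s$. Given these sets, each block $j$ independently draws its *secrets*: uniform locations $y_s^j\in P_s$ for $1\le s\le h$, and a uniform number $\beta_j\in\{1,\dots,k_h\}$, all independent.

A challenger with stage $s$ in block $j$ has a *wanted set* $Z_j\subseteq O_j$. If $s<h$, it contains from each outgoing wire the item whose label differs from the corresponding bit of $y^j_{s+1}$. If $s=h$, it consists of the first $\beta_j$ items of $O_j$. Put $E_j=F_{j,y_s^j}\setminus Z_j$.

The challenger's valuation is

$$
v_i(S)=v^0(S)-\sum_{j\ne i}\Big[\sum_{y\in P_s}\sigma_s\big(3k_s-\delta(S,F_{j,y})\big)^++\sigma_s\big(k_s-\delta(S,E_j)\big)^+\Big], \tag{11}
$$

where $s$ is its stage in block $j$, and

$$
v^0(S)=\sum_{t=1}^h2\sigma_t\min\{|S\cap U_t|,r_t\}.
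$$

We call the terms involving $F_{j,y}$ *dents*, and the term involving $E_j$ the *notch* of block $j$. The secrets of block $j$ enter only through its notch. Since $\delta(S,E_j)\ge\delta(S,F_{j,y_s^j})$, the notch lies deep inside the dent at $y_s^j$.

**Lemma 6.** *Suppose $\delta(S,F)<4k_s$ for some $F=F_{j,y}$ of stage $s$. Then $|S\cap U_t|\ge r_t$ for $t<s$, and $|S\cap U_t|\le\delta(S,F)<k_t$ for $t>s$. Every other set $F'=F_{j',y'}$, of any stage $t$, has $\delta(S,F')\ge3k_t$.*

*Proof.* We have $|S\cap F|>97k_s$ and $|(S\cap U_s)\setminus F|<4k_s$. The first two claims follow because $F\subseteq U_t$ for $t<s$ and $F\cap U_t=\emptyset$ for $t>s$.

If $t<s$, then $F'$ is disjoint from $F$, so $\delta(S,F')\ge|S\cap F|\ge3k_t$. If $t>s$, then $\delta(S,F')\ge r_t-k_t$. If $t=s$, then $|S\cap F'|<96k_s$ by (10), so $\delta(S,F')>5k_s$. ∎

**Lemma 7.** *The stage-$s$ terms of (11), including the one in $v^0$, add up to $\sigma_s$ times a sum of two matroid rank functions. The valuation $v_i$ is monotone and gross substitutes, its marginal values are below $2^{h+1}$, and $v_i\le v^0<m$.*

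The proof is in the appendix. We next show that the payments reveal the numbers $\beta_j$.

**Lemma 8.** *Incumbent $j$ has VCG payment $a+g_h\beta_j$, where $a$ does not depend on the random choices.*

*Proof.* By Lemma 7, in every economy each incumbent present wins its entire block. So incumbent $j$ pays the optimal welfare from dividing $M_j$ among the challengers. We find this welfare by exhibiting a competitive equilibrium on $M_j$. Give price $\sigma_s$ to each item wanted by a member of $G_s(j)$, and price zero to all other items.

Consider a member of $G_s(j)$. Write $A,F$ for its sets at location $y_s^j$, and $E,Z$ for $E_j,Z_j$. The items of $E$ are free, so some demanded bundle contains $E$. Since $|E|\ge r_s$, only the stage-$s$ terms of (11) vary over bundles between $E$ and $M_j$. Marginal values there are therefore at most $2\sigma_s$.

An item of $M_j\setminus F$ is either worthless to this challenger, or lies on an incoming wire and is wanted by the sender. In the second case it costs $\sigma_{s-1}=2\sigma_s$. Hence some demanded bundle has the form $E\cup Z'$ with $Z'\subseteq Z$.

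Such a bundle has $\delta(E\cup Z',F)=0$ and $\delta(E\cup Z',E)=|Z'|\le k_s$. Its value is $a_s+\sigma_s|Z'|$, where $a_s=\sum_{t\le s}2\sigma_tr_t-4\theta_s$. All these bundles give the same utility, so $F$ is demanded. If $s<h$, the bundle $A\cup Z$ has size $r_s$, with $\delta(A\cup Z,F)=0$ and $\delta(A\cup Z,E)=k_s$. It has the same value and price as $F$, so it is demanded too.

Give $A\cup Z$ to each challenger of stage $s<h$, and $F$ to each challenger of stage $h$. These demanded bundles partition $M_j$, so the allocation is optimal. Its welfare is $\sum_{s<h}g_s(a_s+\theta_s)+g_h(a_h+\beta_j)$. ∎

### 4.2 What a Quote Reveals

Fix a challenger $i$ with stage $s$ in block $j$. Let $v_i^j$ be its valuation with the notch of block $j$ deleted, and let $\pi_i^j(\rho)$ be the corresponding utility. Then

$$
\pi_i(\rho)\le\pi_i^j(\rho)\le\pi_i(\rho)+\theta_s. \tag{12}
$$

The *core* of a location $y\in Y_s$ is the set of bundles $S$ with $\delta(S,F_{j,y})<k_s$. Distinct locations have disjoint cores by Lemma 6. Define

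$$
f_\rho(y)=\max_{S\text{ in the core of }y}\Big[v^0(S)-\sigma_s\big(3k_s-\delta(S,F_{j,y})\big)-\rho(S)\Big],
\qquad
\tau(\rho)=\big(\lceil\pi_i^j(\rho)\rceil-2\theta_s\big)^+ .
$$

When $i$ is quoted $\rho$, we say that $i$ (or $\rho$) *flags* $y$ in block $j$ if $f_\rho(y)\ge\tau(\rho)$.

The function $f_\rho$ does not depend on any of the random choices. The threshold $\tau(\rho)$ lies in $\{0,\dots,m-1\}$ and does not depend on the secrets of block $j$.

**Lemma 9.**

1. *If $\rho$ does not flag $y_s^j$, then $v_i$ and $v_i^j$ have the same demand set at $\rho$.*
2. *Every flagged location lies in $P_s$.*
3. *If $s<h$ and $\rho$ flags some location, then $\pi_i(\rho)\le\theta_{s+1}$.*
4. *If $\pi_i(\rho)\le\theta_s$, then every location flagged by a quote $\rho'\ge\rho$ is also flagged by $\rho$.*

*Proof.* By Lemma 6, on the core of $y$ the function $v_i^j$ equals $v^0$ minus the dent at $y$ if $y\in P_s$, and equals $v^0$ otherwise. On the core, that dent exceeds $2\theta_s$.

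(1) Here $f_\rho(y_s^j)<\tau(\rho)\le\pi_i^j(\rho)$, so $v_i^j$ demands no bundle in the core of $y_s^j$. The notch only lowers the values of such bundles.

(2) If $y\notin P_s$, then $f_\rho(y)+2\theta_s<\pi_i^j(\rho)$, so $f_\rho(y)<\tau(\rho)$.

(3) By Lemma 6, every bundle $S$ in a core satisfies

$$
v^0(S)\le\sum_{t\le s}202\,\theta_t+\sum_{t>s}2\sigma_tk_s\le205\,\theta_s .
$$

Prices are nonnegative, so $f_\rho(y)\le203\,\theta_s$. If $y$ is flagged, then $\pi_i(\rho)\le\pi_i^j(\rho)\le\tau(\rho)+2\theta_s\le205\,\theta_s$.

(4) By (12), $\tau(\rho)=0$. If $\rho'$ flags $y$, then $f_\rho(y)\ge f_{\rho'}(y)\ge0$. ∎

From now on, fix a deterministic $q$-path auction whose quotes lie in a family $\mathcal P$ of dimension $d\le2^\kappa/m^4$.

**Lemma 10.** *With probability at least $9/10$ over $P_2,\dots,P_h$, the following holds for all values of the secrets. For each block $j$ and stage $s\ge2$, the members of $G_s(j)$ flag at most $2m^3d$ distinct locations in block $j$ during the whole auction.*

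*Proof.* Fix $i$, $j$ and $\tau\in\{0,\dots,m-1\}$. Since cores are disjoint, the set $\{y:f_\rho(y)\ge\tau\}$ is determined by comparing $\rho$ with one fixed threshold per core bundle. By (5), at most $2^{(m+1)d}$ such sets arise from $\rho\in\mathcal P$, and this collection does not depend on $P_s$.

A fixed set of at least $2md$ locations lies inside $P_s$ with probability at most $2^{-2md}$. There are at most $m^2$ triples $(i,j,\tau)$. So, except with probability $m^22^{-(m-1)d}\le1/10$, each of these sets that lies inside $P_s$ has fewer than $2md$ elements. By Lemma 9(2), each quote then flags fewer than $2md$ locations in block $j$.

Among the quotes on one path that share a value of $\tau(\rho)$, the flagged sets shrink over time, because prices rise. One path therefore flags at most $2m^2d$ locations. The members of $G_s(j)$ have $qg_s\le m$ paths in total. ∎

Call a run *orderly* if the following holds for every block $j$ and every $s<h$: before any member of $G_{s+1}(j)$ flags $y^j_{s+1}$, at least $g_s/4$ members of $G_s(j)$ have flagged $y_s^j$. Here and below, flagging a secret of block $j$ means flagging it in block $j$.

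**Lemma 11.** *If $P_2,\dots,P_h$ satisfy the conclusion of Lemma 10, the run is orderly with probability at least $9/10$ over the secrets.*

*Proof.* Fix $j$ and $s<h$, and fix all secrets except $y=y^j_{s+1}$. Only members of $G_s(j)$ and $G_{s+1}(j)$ have valuations that depend on $y$. A member of $G_s(j)$ depends only on its *share*, the $\kappa$ bits of $y$ that it owns.

Call $y$ *bad* if it is first flagged when fewer than $g_s/4$ members of $G_s(j)$ have flagged $y_s^j$. Encode a bad $y$ by two pieces of data.

- The shares of those members, in the order in which they first flag $y_s^j$, padded to $\kappa g_s/4$ bits.
- The position of $y$ in the list of distinct locations that $G_{s+1}(j)$ flags in block $j$, ordered by time of first flag and then lexicographically.

To decode, simulate the auction. Given a quote, the flags in block $j$ can be computed without knowing $y$. Agents outside the two groups have known valuations.

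For $i\in G_s(j)$, answer according to $v_i^j$ until $i$ first flags $y_s^j$. At that step read the next share, and use the true $v_i$ from then on, including that step. For $i\in G_{s+1}(j)$, first append the newly flagged locations to the list. If the list reaches the encoded position, output that entry. Otherwise $y$ has not been flagged, and we answer according to $v_i^j$. By Lemma 9(1), every simulated answer is correct, so the output is $y$.

There are therefore at most $2m^3d\cdot2^{\kappa g_s/4}$ bad values among the $2^{\kappa g_s/2-1}$ elements of $P_{s+1}$. So $y$ is bad with probability at most $4m^3d\,2^{-\kappa}\le4/m$. There are at most $hB^h\le m/40$ pairs $(j,s)$, and a union bound completes the proof. ∎

### 4.3 Counting Paths

The seller may work through the blocks in any order, and may choose which members of a group to question. The next lemma shows that no schedule reaches the end of every block.

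**Lemma 12.** *In an orderly run, there is a block $j$ whose secret $y_h^j$ is never flagged.*

*Proof.* Suppose every $y_h^j$ is flagged. By orderliness and downward induction, for every $j$ and $s<h$, at least $g_s/4$ members of $G_s(j)$ eventually flag $y_s^j$.

Call a path of challenger $i$ *$s$-spent* once it has carried a quote $\rho$ with $\pi_i(\rho)\le\theta_{s+1}$. An $s$-spent path is also $(s+1)$-spent. For a prefix $z$, let $[z]$ be the set of words extending it. We claim that for each $s=0,\dots,h-1$, there are a prefix $z$ of length $s$ and a step $t$ such that:

- (a) no secret $y^j_{s+1}$ with $j\in[z]$ has been flagged up to and including step $t$;
- (b) after step $t$, the challengers in $[z]$ have on average at least $s/5$ paths that are $s$-spent.

For $s=0$, take the empty prefix and $t=0$. Assume the claim for some $s\le h-2$. For every $j\in[z]$, the group $G_{s+1}(j)$ lies in $[z]$ and has $(1-1/B)|[z]|$ members. Hence $g_{s+1}/4>|[z]|/5$.

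Call $i\in[z]$ *engaged* once it has flagged $y^j_{s+1}$ for some $j\in[z]$ with $i\in G_{s+1}(j)$. Nobody is engaged at step $t$, and eventually more than $|[z]|/5$ challengers are. Each step involves one agent, so there is a step $t'>t$ after which exactly $|[z]|/5$ are engaged. By orderliness, no $y^j_{s+2}$ with $j\in[z]$ has been flagged up to and including step $t'$.

Consider the path on which a challenger became engaged. By Lemma 9(3), it is $(s+1)$-spent after step $t'$. It was not $s$-spent after step $t$. Otherwise, by Lemma 9(4) at stage $s+1$, it would have flagged the same secret by step $t$, contrary to (a).

So after step $t'$, the average number of $(s+1)$-spent paths over $[z]$ is at least $(s+1)/5$. Some one-letter extension of $z$ has at least this average. That extension and $t'$ satisfy the claim for $s+1$.

For $s=h-1=5q+1$, the average in (b) exceeds $q$, a contradiction. ∎

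*Proof of Theorem 5.* Suppose the dimension is at most $2^\kappa/m^4$. Fix the seller's coins and draw a random profile as above. It lies in $\mathrm{GS}(H)^n$ by Lemma 7. By Lemmas 10–12, with probability at least $8/10$ some $y_h^j$ is never flagged.

Fix a block $j$ and all random choices except $\beta_j$. This number affects only the notches of block $j$ for members of $G_h(j)$. By Lemma 9(1) and induction over steps, all values of $\beta_j$ for which $y_h^j$ is never flagged produce the same run. By Lemma 8, the announced payment of incumbent $j$ is correct for at most one of them.

So the probability that $y_h^j$ is never flagged and this payment is correct is at most $1/k_h$. Since $k_h\ge1000^{h-1}B^{h-2}\ge10B^h$, the auction succeeds with probability at most $2/10+B^h/k_h\le3/10$. This holds for every outcome of the coins, which contradicts the assumed success probability. ∎

## 5 Applications

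### 5.1 The Tradeoff

**Theorem 13.** *There is an absolute constant $C$ such that, for every $q\ge1$, the upper bound in (1) holds for all $n,m,H$, and the lower bound holds when $n,m,H\ge C^q$. If $n$ and $H$ lie between $m^\varepsilon$ and $m^{1/\varepsilon}$ for a fixed $\varepsilon>0$, then $\Theta(\log m)$ paths per agent are necessary and sufficient for an ascending Vickrey auction for $\mathrm{GS}(H)$ of polynomial dimension.*

*Proof.* For $q\le3$, the survey with $b=m$ reveals every valuation on one path, with dimension at most $2^m$. For $q\ge4$, apply Theorem 4 with $\ell=\min\{\lfloor(q-4)/3\rfloor,\lceil\log m\rceil\}$. Either the quotes have polynomial size, or $(\ell+2)/2^\ell=O(q\,2^{-q/3})=O(2^{-q/4})$.

For the lower bound, note that $3h\le21q$. If $C\ge B^{22}$ and $n,m,H\ge C^q$, then Theorem 5 applies and $\kappa\ge m/C^q$.

For the last claim, Theorem 4 gives sufficiency. If $C^q\le m^{\min\{\varepsilon,1/2\}}$, the dimension is at least $2^{\sqrt m}/m^4$, which gives necessity. ∎

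### 5.2 Lower Envelope Prices

For substitutes, the prices of Lahaie and Lubin (2025) are lower envelopes of $n$ affine functions. Their dimension is at most $n(m+1)^2$. By Theorem 5, for every $q$ there is a fixed number of agents for which, once $m$ and $H$ are large, no $q$-path ascending Vickrey auction can quote only such prices. This holds for every update rule.

The ascending half of their monotonicity question therefore has a negative answer for general substitutes and normalized, nonnegative prices. The answer stays negative with any fixed number of restarts. The argument does not address their multi-unit setting.

### 5.3 Communication

Theorem 5 also bounds the length of bids when prices are unrestricted. Consider a deterministic auction in which each quote is answered by a nonempty, self-delimiting bit string, computed from the history and the agent's demand sets so far. If the agents send at most $\beta$ bits in total, there are fewer than $2^{\beta+1}$ possible quotes, so the dimension is at most $\beta+1$. Under the assumptions of Theorem 5, it follows that $\beta>2^\kappa/m^4-1$.

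## 6 Conclusion

For integer gross substitutes valuations, the number of ascending paths need not grow with the number of marginal economies. Logarithmically many paths in the number of items can serve all of them with polynomial-size prices. With enough agents and a large enough range of values this order is optimal, and the exponent of the price dimension decays geometrically in the number of paths.

Several questions remain. The constant in the lower bound is very large, so it says nothing about markets of practical size. When $n$ is much smaller than any power of $m$ (and $H\ge n$), the number of paths needed lies between $\Omega(\log n)$ and $O(\min\{n,\log m\})$, and we have not closed this gap. Finally, our quotes add rebates and size limits to the lower envelope. We do not know whether plain envelopes can also manage with $O(\log m)$ paths.

## References

- Ausubel, L. M. (2004). An efficient ascending-bid auction for multiple objects. *American Economic Review* 94.
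- Ausubel, L. M. (2006). An efficient dynamic auction for heterogeneous commodities. *American Economic Review* 96.
- Ausubel, L. M., and P. Milgrom (2002). Ascending auctions with package bidding. *Frontiers of Theoretical Economics* 1.
- Balcan, M.-F., and N. Harvey (2011). Learning submodular functions. *STOC*.
- Baranov, O. (2018). An efficient ascending auction for private valuations. *Journal of Economic Theory* 177.
- Bérczi, K., T. Király, T. Schwarcz, Y. Yamaguchi, and Y. Yokoi (2022). Hypergraph characterization of split matroids. arXiv:2202.04371.
- Blumrosen, L., and N. Nisan (2005). On the computational power of iterative auctions. *EC*.
- Blumrosen, L., and N. Nisan (2010). Informational limitations of ascending combinatorial auctions. *Journal of Economic Theory* 145.
- Davis, T., A. Totschnig, and A. Vetta (2026). The tiered clinching auction with applications to carbon offset markets. arXiv:2607.23874.
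- Demange, G., D. Gale, and M. Sotomayor (1986). Multi-item auctions. *Journal of Political Economy* 94.
- de Vries, S., J. Schummer, and R. Vohra (2007). On ascending Vickrey auctions for heterogeneous objects. *Journal of Economic Theory* 132.
- Dobzinski, S., S. Ron, and J. Vondrák (2022). On the hardness of dominant strategy mechanism design. *STOC*.
- Gul, F., and E. Stacchetti (2000). The English auction with differentiated commodities. *Journal of Economic Theory* 92.
- Holmström, B. (1979). Groves' scheme on restricted domains. *Econometrica* 47.
- Kelso, A., and V. Crawford (1982). Job matching, coalition formation, and gross substitutes. *Econometrica* 50.
- Lahaie, S., and B. Lubin (2025). Iterative Vickrey auctions via linear programming. arXiv:2507.03252.
- Mishra, D., and D. Parkes (2007). Ascending price Vickrey auctions for general valuations. *Journal of Economic Theory* 132.
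- Murota, K. (2003). *Discrete Convex Analysis*. SIAM.
- Murota, K., A. Shioura, and Z. Yang (2016). Time bounds for iterative auctions: A unified approach by discrete convex analysis. *Discrete Optimization* 19.
- Nisan, N., and I. Segal (2006). The communication requirements of efficient allocations and supporting prices. *Journal of Economic Theory* 129.
- Nisan, N., and A. Wigderson (1993). Rounds in communication complexity revisited. *SIAM Journal on Computing* 22.
- Qiu, F. V. (2026). The hardness of dominant strategy mechanism design, revisited. arXiv:2610.06773.
- Reijnierse, H., A. van Gellekom, and J. Potters (2002). Verifying gross substitutability. *Economic Theory* 20.

## Appendix: Omitted Proofs

*Proof of Lemma 1.* Write $L=L^{-j}$ and $p=p_w^{-j}$. Clearly $p\ge w\mathbf 1$. At prices at least $H\mathbf 1$ all utilities vanish, so the claim holds for $w=H$.

Assume the claim for $w$, and let $p'$ minimize $L$ over integer vectors at least $(w-1)\mathbf 1$. Since $p\wedge(p'+\mathbf 1)\ge w\mathbf 1$, its $L$-value is at least $L(p)$. Inequality (3) with $a=1$ then shows that $p''=(p-\mathbf 1)\vee p'$ is also a minimizer. Since $p\vee p''\ge w\mathbf 1$, inequality (3) with $a=0$ shows in the same way that $p\wedge p''$ is a minimizer. This vector lies between $p-\mathbf 1$ and $p$, so it is a candidate in (6). ∎

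*Proof of Lemma 7.* We use the following case of Theorem 6 of Bérczi et al. (2022). Let $0\le\Delta\le r$ be integers, let $U$ have at least $r$ elements, and let $\mathcal F$ be a family of subsets of $U$ whose pairwise intersections have size at most $r-2\Delta$. Then

$$
R(T)=\min\Big\{r,\ |T|,\ \min_{F\in\mathcal F}\big(|T\setminus F|+r-\Delta\big)\Big\}
$$

is a matroid rank function on $U$.

Take $U=U_s$ and $r=r_s$. For $T\subseteq U_s$,

$$
\delta(T,F)=\begin{cases}r-|T\cap F|&\text{if }|T|\le r,\\ |T\setminus F|&\text{if }|T|\ge r.\end{cases} \tag{13}
$$

Hence $R(T)=\min\{r,|T|\}-\max_{F\in\mathcal F}(\Delta-\delta(T,F))^+$.

Apply this first to the stage-$s$ sets $F_{j,y}$ with $y\in P_s$, taking $\Delta=3k_s$. By (10), their intersections have size at most $92k_s\le r_s-6k_s$. Apply it again to the stage-$s$ sets $E_j$, which are disjoint, taking $\Delta=k_s$. By Lemma 6, at most one term in each maximum is positive, so each maximum equals the corresponding sum. This proves the first claim.

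It follows that $v_i$ is normalized, monotone and submodular, with marginal values at most $2\sum_s\sigma_s<2^{h+1}$. Also $v_i\le v^0\le203k_h<m$, because a block contains at least $2k_hg_h$ items.

It remains to check the triple condition. Fix $S$ and $a,b,c\notin S$, and consider the eight bundles between $S$ and $S+a+b+c$. If no dent is positive on any of them, then no notch is either. In that case $v_i$ agrees there with $v^0$, which is laminar concave.

Otherwise some dent, with set $F$ of stage $s$, is positive on one of them. Adding or removing an item changes $\delta$ by at most 1, so $\delta(\cdot,F)<3k_s+3\le4k_s$ on all eight. By Lemma 6, on these bundles the terms of lower stages are constant, those of higher stages are additive, and all other dents vanish. Constant and additive terms do not affect the triple condition. So it suffices to check it for

$$
\psi(T)=2\min\{|T|,r_s\}-\big(3k_s-\delta(T,F)\big)^+-\eta\,\big(k_s-\delta(T,E)\big)^+,
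$$

where $T$ is the bundle's intersection with $U_s$, $E\subseteq F$, and $\eta\in\{0,1\}$ indicates whether this dent contains a notch.

If one of $a,b,c$ lies outside $U_s$, then two of the three sums in Fact A are equal, and the third is no larger by submodularity.

If all three lie in $U_s$, the six sets in Fact A have two consecutive sizes within $U_s$. These sizes are both at most $r_s$ or both at least $r_s$. By (13), in the first case $\psi$ agrees on the six sets with

$$
2|T|-\big(|T\cap F|-r_s+3k_s\big)^+-\eta\,\big(|T\cap E|-r_s+k_s\big)^+,
$$

and in the second case with

$$
2r_s-\big(3k_s-|T\setminus F|\big)^+-\eta\,\big(k_s-|T\setminus E|\big)^+ .
$$

Both functions are laminar concave, because $E\subseteq F\subseteq U_s$ and $U_s\setminus F\subseteq U_s\setminus E$. Fact A completes the proof. ∎
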